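# A Short Proof of Asymptotic Normality for Double Selection in Sparse Exponential Family Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence interval for an edge of a high-dimensional graphical model has to allow for errors in the selected graph. Wang and Kolar proposed a double selection estimator for this purpose, and stated that it is asymptotically standard normal when studentized by the inverse Hessian. We give a short, self-contained proof of a corrected form of their theorem. A correction is unavoidable: the statistic has asymptotic variance $\rho^2\le 1$, and $\rho<1$ in a model satisfying all of their printed assumptions. We identify $\rho$ and estimate it consistently. We assume exponential tails, sparse parameters, an approximately sparse second-step regression, sparse eigenvalue bounds, suitable penalties and an explicit growth condition. No assumption on the derivatives of the node-conditional log-partition function is needed. One deterministic lemma handles all four optimization problems in the procedure, and the only concentration inequality used is Bernstein's.

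## 1 Introduction

An undirected graphical model records which coordinates of a random vector $X=(X_1,\dots,X_p)^T$ interact directly. In a pairwise exponential family model [Yang et al., 2015], the density with respect to a product of base measures is proportional to

$$\exp\Big\{\sum_{j}\theta^*_{jj}x_j+\sum_{j<l}\theta^*_{jl}x_jx_l\Big\},\tag{1}$$

where each variable is identified with its sufficient statistic. Given the other coordinates $X_{\setminus k}$, the variable $X_k$ follows a natural exponential family with parameter $\theta^*_{kk}+\sum_{j\ne k}\theta^*_{kj}X_j$. We write $A_k$ for its log-partition function. The goal is inference on one edge parameter $\theta^*_{ab}$ from independent observations $x_1,\dots,x_n$.

Wang and Kolar [2016], henceforth WK, constructed an estimator $\check\theta_{ab}$ and a standard error $\widehat\sigma/\sqrt n$. Their main result, Theorem 8, asserts that

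$$\widehat\sigma^{-1}\sqrt n(\check\theta_{ab}-\theta^*_{ab})=N_{ab}+o_P(1),\qquad N_{ab}\to_{\mathcal D}N(0,1).\tag{2}$$

We prove the decomposition in (2) for the same estimator and the same $\widehat\sigma$. The variables may be unbounded, the model may change with $n$, and neither a minimum signal strength nor correct selection is required. Our statement departs from theirs in two ways.

First, the limit in (2) is false as printed. It is $N_{ab}/\rho$ that is asymptotically standard normal, for an explicit $\rho\le1$. Section 4 gives Gaussian and Ising models with $\rho<1$.

Second, we state conditions that the main text of WK leaves implicit or omits. These are a growth condition, eigenvalue bounds on sets as large as the selected ones, bounds on the penalty weights, and approximate sparsity of the second-step regression. WK infer exact sparsity of that regression from the Markov property, but Section 4.2 shows that this inference fails. On the other hand, we dispense with their Assumption 5, which bounds $A_k''$ and $A_k'''$. These comparisons concern their main text; we have not seen their supplementary appendix.

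The main simplification is to minimize each objective over a compact set of sparse vectors, and then to observe that the constraints do not bind. This gives existence, uniqueness, the error bound and the support size at once. A single inequality for the Hessian then controls the estimated weights in the second step, the final expansion and the standard error.

**Related work.** Our argument draws on two lines of work. The first is inference after selection. Orthogonal scores go back to Neyman [1959], and double selection is due to Belloni et al. [2014]. The closest earlier proof that we know is that of Belloni et al. [2016] for logistic and other generalized linear models. From that paper and WK we take the observation that the final refit solves an orthogonal estimating equation. Belloni et al. [2016] analyze the penalized fit, its refit and the lasso with estimated weights separately, and then use entropy calculations and self-normalized maximal inequalities. We replace the separate analyses by one lemma and need neither of the latter tools. Chernozhukov et al. [2015] give an elementary general argument, in which the quality of the nuisance estimates and stochastic equicontinuity are hypotheses.

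Our last expansion is of the kind used for one-step corrections [Zhang and Zhang, 2014, van de Geer et al., 2014, Ning and Liu, 2017]. Edge inference with other losses is treated by Yang et al. [2018], Yu et al. [2020] and Kim et al. [2021]. The need for a sandwich variance with a composite likelihood is classical [Varin et al., 2011].

The second line concerns the number of variables selected by the lasso. Bounds under sparse eigenvalue conditions, obtained from the optimality conditions, appear in Zhang and Huang [2008] and Belloni and Chernozhukov [2013]. Certifying a restricted solution by strict dual feasibility is the method of Wainwright [2009]. Lemma 9 combines these two ideas, restricting the size of the support instead of fixing the support. Its conclusion is of a known type, but its proof needs no cone condition, solution path or separate localization step.

**Notation.** We write $S(v)$ for the support of $v$, $\|v\|_0=|S(v)|$, and $\|v\|$ for the Euclidean norm. A vector is $m$-sparse if $\|v\|_0\le m$. For quantities indexed by $k\in\{a,b\}$, let

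$$\mathbb E_n[f_k]=\frac1{2n}\sum_{i=1}^n\{f_a(x_i)+f_b(x_i)\},\qquad \bar{\mathbb E}[f_k]=\tfrac12\mathbb E[f_a(X)+f_b(X)].$$

Throughout, $\lambda=\sqrt{(\log p)/n}$, limits are taken as $n\to\infty$, and inequalities are asserted for large $n$.

## 2 Methodology

We recall the procedure of WK. Let $\theta\in\mathbb R^{2p-1}$ collect the parameters involving node $a$ or node $b$, and let $e_{ab}$ be the unit vector of the shared coordinate. For $k\in\{a,b\}$, define $z_k=z_k(X_{\setminus k})$ by $z_k^T\theta=\theta_{kk}+\sum_{j\neq k}\theta_{kj}X_j$. The composite loss, which is convex, and its Hessian are

$$L_n(\theta)=\mathbb E_n[A_k(z_k^T\theta)-X_kz_k^T\theta],\qquad Q_n(\theta)=\mathbb E_n[A_k''(z_k^T\theta)z_kz_k^T].$$

**Step 1.** Let $\widehat\theta$ minimize $L_n(\theta)+\lambda_1\|\theta\|_1$. Let $\widetilde\theta$ minimize $L_n$ among vectors supported in $S(\widehat\theta)$.

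**Step 2.** Given a diagonal weight matrix $\widehat\Gamma$, let $\widehat\gamma$ minimize

$$\tfrac12(e_{ab}-\gamma)^TQ_n(\widetilde\theta)(e_{ab}-\gamma)+\lambda_2\|\widehat\Gamma\gamma\|_1\quad\text{subject to }\gamma_{ab}=0.\tag{3}$$

Put $\widehat c=e_{ab}-\widehat\gamma$.

**Step 3.** Let $\check\theta$ minimize $L_n$ among vectors supported in $\widetilde S=S(\widetilde\theta)\cup S(\widehat c)$, a set that contains $ab$. Put

$$\widehat\sigma^2=\big[(Q_n(\widetilde\theta)_{\widetilde S\widetilde S})^{-1}\big]_{ab,ab}.$$

Our only addition is the variance correction

$$\widehat\rho^{\,2}=\frac{\widehat\sigma^2}{n}\sum_{i=1}^n\widehat\psi(x_i)^2,\qquad \widehat\psi=\frac12\sum_{k\in\{a,b\}}\{X_k-A_k'(z_k^T\widetilde\theta)\}\,z_k^T\widehat c .$$

Informally, the procedure works because Step 2 makes $Q_n(\theta)\widehat c$ act on sparse vectors like a multiple of $e_{ab}$, for all sparse $\theta$ near $\theta^*$. Step 3 forces $\widehat c^{\,T}\nabla L_n(\check\theta)=0$. When this equation is expanded around $\theta^*$, only the $ab$ coordinate of the error remains at first order. The precise statement is inequality (11) in the appendix.

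## 3 Theoretical Properties

For $k\in\{a,b\}$, let $\varepsilon_k=X_k-A_k'(z_k^T\theta^*)$ and $w_k=A_k''(z_k^T\theta^*)$. Given $X_{\setminus k}$, the residual $\varepsilon_k$ has mean zero and variance $w_k$. Let $Q^*=\bar{\mathbb E}[w_kz_kz_k^T]$, and let $c^*=e_{ab}-\gamma^*$ minimize $v^TQ^*v$ subject to $v_{ab}=1$. Thus $\gamma^*$ consists of two weighted linear regressions on $(1,X_{\setminus ab})$: that of $X_b$ with weight $w_a$, and that of $X_a$ with weight $w_b$.

The assumptions involve positive constants $K_0,\kappa,\phi,C_1,C_2,C_0$. We take $C_1$ sufficiently large in terms of $K_0$, and $C_0$ sufficiently large in terms of the other five. The letter $C$ denotes a constant that may depend on those five, but not on $C_0$.

**Assumption 1 (Tails).** $\max_j\mathbb E e^{|X_j|}\le K_0$.

This follows from Assumptions 3 and 4 of WK, with the latter applied to the node parameters as in Yang et al. [2015]. In their notation, Taylor's theorem gives $\log\mathbb Ee^{\pm X_j}\le\sqrt{\kappa_2}+\kappa_A/2$. Define

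$$D_k=1+\log\mathbb E[e^{|X_k|}\mid X_{\setminus k}].$$

Then $D_k\ge1$ and $\mathbb Ee^{D_k}\le eK_0$.

**Assumption 2 (Sparsity).** *The vector $\theta^*$ is $s$-sparse. There is an $s$-sparse $c$ with $c_{ab}=1$ and $(c-c^*)^TQ^*(c-c^*)\le K_0s\lambda^2$.*

When $\gamma^*$ is sparse, as WK take it to be, one can use $c=c^*$. Put

$$u_k=z_k^Tc,\qquad H_k=D_k^3(1+|u_k|),\qquad G^*=\bar{\mathbb E}[H_kz_kz_k^T].$$

**Assumption 3 (Sparse eigenvalues).** *There is $\tau=\tau_n\ge1$ such that, with $m=\lceil C_0\tau^2s\rceil$, every $m$-sparse $v$ satisfies*

$$\kappa\|v\|^2\le v^TQ^*v\le\phi\|v\|^2,\qquad v^TG^*v\le\tau\|v\|^2.$$

WK likewise obtain their sample eigenvalue conditions from population sparse eigenvalues. Their support bounds need an upper eigenvalue bound at a multiple of $s$, since they require their set $\mathcal M$ to be nonempty. In both papers, the upper bound restricts how many variables can have means far from zero. Because $\tau$ may grow, the bound on $G^*$ imposes no higher moment condition; see Proposition 6.

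**Assumption 4 (Growth).** *Let $K=K_n\ge1$ bound all $|x_{ij}|$ and all $D_k(x_i)$ with probability tending to one. We require $p\to\infty$ and*

$$\tau^3s\big(\log p+K\sqrt{\log p}\big)=o(\sqrt n),\qquad K^{12}s\log p=o(n).$$

By a union bound, $K=2\log(np)$ is always available. For bounded variables and bounded $\tau$, the display reduces to the familiar $s\log p=o(\sqrt n)$.

**Assumption 5 (Penalties).** *Let $\nu_j=\max\{1,\|\frac12\sum_kw_ku_kz_{kj}\|_{L^2}\}$. With probability tending to one, for all $j\ne ab$,*

$$C_1\lambda\le\lambda_1\le C_2\lambda,\qquad C_1\nu_j\lambda\le\lambda_2\widehat\Gamma_{jj}\le C_2\tau\lambda .$$

This expresses the requirement that $\widehat\Gamma$ track the scale of the second-step score. We show in the appendix that $\nu_j\le C\tau$. For bounded $\tau$, any weights bounded above and away from zero are therefore allowed, with $\lambda_2$ a large multiple of $\lambda$.

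**Proposition 6 (Size of $\tau$).** *Suppose Assumptions 1 and 2 hold, $s\lambda^2\to0$, and the bounds on $Q^*$ hold at some order $m\ge s$. Let $v$ range over $m$-sparse unit vectors.*

*(i) If $\mathbb E(z_k^Tv)^4=O(1)$ uniformly, then $\sup_v v^TG^*v=O(1)$.*

*(ii) If $\mathbb E(z_k^Tv)^2=O(1)$ uniformly, then $\sup_v v^TG^*v=O(\|c\|_1\log^4(em))$.*

The hypothesis of (ii) is the population form of Assumption 2 of WK, at order $m$. Since $\|c\|_1\le C\sqrt s$ and $m$ enters only through a logarithm, it allows $\tau$ of order $\sqrt s\log^4(2s)$. In particular, $\tau$ can be taken bounded when $s$ is bounded. When $\tau$ grows, Assumptions 3 and 4 become correspondingly stronger.

Our first theorem covers all three steps of the procedure.

**Theorem 7 (Errors and support sizes).** *Under Assumptions 1–5, with probability tending to one, the four optimization problems have unique solutions, and*

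$$\|\widetilde\theta\|_0\le Cs,\qquad\|\widetilde\theta-\theta^*\|\le C\sqrt s\,\lambda,$$

$$|\widetilde S|\le C\tau^2s,\qquad\|\widehat c-c\|+\|\check\theta-\theta^*\|\le C\tau\sqrt s\,\lambda .$$

For the main result, define

$$\sigma^2=\frac1{c^TQ^*c},\qquad\psi=\frac{\varepsilon_au_a+\varepsilon_bu_b}2,\qquad\rho^2=1-\frac{\sigma^2}4\,\mathbb E(\varepsilon_au_a-\varepsilon_bu_b)^2 .\tag{4}$$

**Theorem 8 (Asymptotic normality).** *Under Assumptions 1–5, $\rho$ is at most one and bounded away from zero, and*

$$\widehat\sigma^{-1}\sqrt n(\check\theta_{ab}-\theta^*_{ab})=N_{ab}+o_P(1),\qquad N_{ab}=\frac{\sigma}{\sqrt n}\sum_{i=1}^n\psi(x_i),\qquad\frac{N_{ab}}{\rho}\to_{\mathcal D}N(0,1).$$

*Moreover, $\widehat\rho/\rho\to1$ in probability, so that*

$$(\widehat\rho\,\widehat\sigma)^{-1}\sqrt n(\check\theta_{ab}-\theta^*_{ab})\to_{\mathcal D}N(0,1).$$

Under these assumptions, (2) therefore holds if and only if $\rho\to1$. The interval of WK always has at least its nominal asymptotic coverage, and multiplying its width by $\widehat\rho$ makes the coverage asymptotically exact. The theorem applies along every sequence of models. Hence it is uniform over classes on which the assumptions hold with common constants and rates.

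## 4 Examples

We now evaluate $\rho$ in two families. In both, $c=c^*$, the weights $\widehat\Gamma_{jj}$ are bounded above and away from zero, and the penalties are large multiples of $\lambda$.

### 4.1 Gaussian Graphical Models

Let $X$ be centered Gaussian with unit conditional variances, and with covariance eigenvalues bounded above and away from zero. Then

$$u_a=X_b-\mathbb E[X_b\mid X_{\setminus ab}],\qquad u_b=X_a-\mathbb E[X_a\mid X_{\setminus ab}].$$

These conditional means involve only neighbors of $a$ and $b$, so we may take $s=2\|\theta^*\|_0+1$. Proposition 6(i) allows bounded $\tau$. Since $D_k\le C+|z_k^T\theta^*|$, we may take $K$ of order $\sqrt{\log(np)}$. Theorem 8 thus applies whenever Assumption 4 holds.

Write $t=\theta^*_{ab}$. The pair $(u_a,u_b)$ has variances $1/(1-t^2)$ and correlation $t$, so $\sigma^2=1-t^2$. Also $\varepsilon_a=u_b-tu_a$ and $\varepsilon_b=u_a-tu_b$. Hence

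$$\varepsilon_au_a-\varepsilon_bu_b=t(u_b+u_a)(u_b-u_a).$$

The two random factors are independent, with variances $2/(1-t)$ and $2/(1+t)$. By (4),

$$\rho^2=1-(\theta_{ab}^*)^2 .$$

So (2) is correct for an absent Gaussian edge and fails for an edge of fixed nonzero strength.

### 4.2 Ising Models

**The limit in (2) can fail for an absent edge.** Let $X\in\{-1,1\}^p$ with $p=n$ and no external fields. Join $b$ to three nodes $1,2,3$ with coupling one. Leave all other nodes, including $a$, isolated.

The density relative to the uniform law and the weights $w_k$ are bounded above and away from zero. So are the eigenvalues of $Q^*$ and $\bar{\mathbb E}[z_kz_k^T]$. The sample matrices converge to these uniformly over entries, and $\|\theta^*\|_0=3$. Assumptions 1 and 2 of WK therefore hold with probability tending to one. Their Assumptions 3–5 hold because the spins are bounded and $|A_k''|,|A_k'''|\le1$.

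Let $f=\tanh(X_1+X_2+X_3)$, and let $\ell$ be its $L^2$ projection on the affine functions of $X_1,X_2,X_3$. Then

$$\varepsilon_a=u_b=X_a,\qquad\varepsilon_b=X_b-f,\qquad u_a=X_b-\ell .$$

Our assumptions hold with $s$, $\tau$ and $K$ bounded. By (4),

$$\rho^2=1-\tfrac14\sigma^2\,\mathbb E(f-\ell)^2 ,$$

which does not depend on $n$. Since $\tanh3\ne3\tanh1$, the function $f$ is not affine, and $\rho<1$. This is a counterexample to (2).

**A small Markov blanket does not make $\gamma^*$ sparse.** Now join each of the $p-5$ remaining nodes to $1,2,3$ with a common coupling $t\ne0$. The vector $\theta^*\in\mathbb R^{2p-1}$ is unchanged. On the cube,

$$\tanh\{t(X_1+X_2+X_3)\}=\alpha_t(X_1+X_2+X_3)+\beta_tX_1X_2X_3,$$

where $\beta_t=(\tanh3t-3\tanh t)/4\ne0$. Let $R\ne0$ be the residual of $X_1X_2X_3$ after regression on $(1,X_1,X_2,X_3)$. By conditional independence, the corresponding residual of $X_b$ has covariance $\beta_1\beta_t\mathbb ER^2\neq0$ with each newly joined node.

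These nodes therefore cannot all have coefficient zero in the regression of $X_b$ on $(1,X_{\setminus ab})$, which is part of $\gamma^*$ because $w_a=1$. By symmetry their coefficients are equal. Thus $\|\gamma^*\|_0\ge p-5$.

## 5 Conclusion

Under Assumptions 1–5, asymptotic normality of the double selection estimator follows from entrywise concentration, one lemma on convex minimization and one expansion. The inverse Hessian can overstate the asymptotic variance. Formula (4) identifies the discrepancy as the disagreement between the two nodewise scores, and the factor $\widehat\rho$ removes it. We do not know whether the conclusion survives when $\gamma^*$ has no sparse approximation.

## Appendix: Proofs

We repeatedly use the Cauchy–Schwarz inequality $|v^TMv'|^2\le(v^TMv)(v'^TMv')$ for positive semidefinite $M$.

### A.1 Sparse Convex Minimization

**Lemma 9.** *Let $f:\mathbb R^d\to(-\infty,\infty]$ be convex and let $\beta^0$ be supported in $S$. Let $P(\beta)=\sum_j\omega_j|\beta_j|$, where all $\omega_j\ge0$ and $\omega_j\ge\mu>0$ for $j\notin S$. Given $\delta>0$ and $0<\kappa_0\le\phi_0$, put*

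$$q=\big\lfloor(12\phi_0\delta/(\kappa_0\mu))^2\big\rfloor+1,\qquad \mathcal V=\{v:|S(v)\setminus S|\le q\},\qquad B=\{\beta\in\mathcal V:\|\beta-\beta^0\|\le6\delta/\kappa_0\}.$$

*Suppose that $f$ is $C^2$ near $B$, that $\|\omega_S\|\le\delta$, and that for all $\beta\in B$ and $v\in\mathcal V$,*

$$\kappa_0\|v\|^2\le v^T\nabla^2f(\beta)v\le\phi_0\|v\|^2,\qquad|v^T\nabla f(\beta^0)|\le\tfrac12P(v)+\delta\|v\|.$$

*Then $F=f+P$ has a unique minimizer on $\mathbb R^d$, and it lies in $B$.*

*Proof.* The set $B$ is compact and star-shaped about $\beta^0$. Let $\widehat\beta=\beta^0+\Delta$ minimize $F$ on $B$. Taylor's theorem and $P(\Delta_S)\le\delta\|\Delta\|$ give

$$0\ge F(\widehat\beta)-F(\beta^0)\ge\tfrac{\kappa_0}2\|\Delta\|^2-\tfrac12P(\Delta)-\delta\|\Delta\|+P(\Delta_{S^c})-P(\Delta_S)\ge\tfrac{\kappa_0}2\|\Delta\|^2-\tfrac52\delta\|\Delta\| .$$

Thus $\|\Delta\|\le5\delta/\kappa_0$, and the norm constraint does not bind.

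Let $J=\{j\notin S:|\partial_jf(\widehat\beta)|\ge\omega_j\}$. Suppose $|J|\ge q$. Let $v$ equal the sign of $\nabla f(\widehat\beta)$ on $q$ elements of $J$, and zero elsewhere. Then

$$P(v)\le v^T\nabla f(\widehat\beta)\le\tfrac12P(v)+(\delta+\phi_0\|\Delta\|)\sqrt q .$$

This gives $\mu q\le P(v)\le12\phi_0\delta\sqrt q/\kappa_0$, contrary to the choice of $q$. Hence $|J|<q$.

Each nonzero coordinate of $\widehat\beta$ can be moved slightly in both directions within $B$, so it satisfies $|\partial_jf(\widehat\beta)|=\omega_j$. Therefore $\widehat\beta$ lies in the subspace of vectors supported in $S\cup J$. All nearby points of this subspace belong to $B$, and $f$ is strongly convex there. So $\widehat\beta$ is a strict local minimizer on the subspace.

For $j\notin S\cup J$, we have $|\partial_jf|<\omega_j$ on a ball around $\widehat\beta$. For a point of this ball outside the subspace, setting these coordinates to zero strictly decreases $F$. Thus $\widehat\beta$ is a strict local minimizer on $\mathbb R^d$. By convexity it is the unique global minimizer. ∎

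### A.2 The Score and the Hessian

The following bound replaces Assumption 5 of WK.

**Lemma 10.** *Under Assumption 1, almost surely, $|A_k^{(r)}(z_k^T\theta^*+t)|\le(18D_k)^r$ for $r=1,2,3$ and $|t|\le1/3$.*

*Proof.* Condition on $X_{\setminus k}$ throughout. Let $M=\mathbb Ee^{|X_k|}$, and let $\mathbb E_t$ denote expectation under the law tilted by $e^{tX_k}$. By Jensen's inequality,

$$\mathbb E_te^{|X_k|/3}\le\mathbb Ee^{2|X_k|/3}\;\mathbb Ee^{-tX_k}\le M^{2/3}M^{1/3}=M .$$

Apply $y\le h+e^{y-h}$ with $y=|X_k|/9$ and $h=\frac13\log M$, and take $L^3$ norms under $\mathbb E_t$. This gives $(\mathbb E_t|X_k|^3)^{1/3}\le9(h+1)\le9D_k$. The three derivatives are the mean, variance and third central moment under $\mathbb E_t$, so the claim follows. ∎

We record some population bounds. Write $\|v\|_Q^2=v^TQ^*v$. Since $\|c^*\|_Q\le\|e_{ab}\|_Q$ and $\|c-c^*\|_Q\to0$,

$$\sqrt\kappa\le\sqrt\kappa\,\|c\|\le\|c\|_Q=\sigma^{-1}\le\sqrt\phi+o(1).$$

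So $\sigma$ is bounded above and away from zero, $\|c\|\le C$, and $\|c\|_1\le C\sqrt s$.

The vector $v-v_{ab}c$ has zero $ab$ coordinate and is therefore $Q^*$-orthogonal to $c^*$. For $m$-sparse $v$, this gives

$$|v^TQ^*c-v_{ab}/\sigma^2|=|(v-v_{ab}c)^TQ^*(c-c^*)|\le C\sqrt s\,\lambda\|v\| .\tag{5}$$

By Assumption 1 and Lemma 10, the variables $z_{kj}$, $D_k$, $w_k$ and $\varepsilon_k$ have moments of each fixed order bounded in terms of $K_0$. Also $\bar{\mathbb E}|u_k|^3\le c^TG^*c\le C\tau$. Hölder's inequality yields

$$\nu_j+\|H_k\|_{L^2}+\|H_kz_{kj}z_{kl}\|_{L^2}\le C\tau .\tag{6}$$

Finally, Assumption 4 gives

$$\tau Km\lambda\to0,\qquad\sqrt n\,\tau m\lambda^2\to0,\qquad\sqrt s\,K^6\lambda\to0 .\tag{7}$$

Put $g=\nabla L_n(\theta^*)=-\mathbb E_n[\varepsilon_kz_k]$ and

$$\Theta=\{\theta:\|\theta-\theta^*\|_0\le m,\ \|\theta-\theta^*\|\le\sqrt m\,\lambda\}.$$

**Lemma 11.** *Under Assumptions 1–4, with probability tending to one, $L_n$ is smooth near $\Theta$, and for all $\theta\in\Theta$ and all $m$-sparse $v$,*

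$$\|g\|_\infty\le C_1\lambda/2,\tag{8}$$

$$\tfrac\kappa2\|v\|^2\le v^TQ_n(\theta)v\le2\phi\|v\|^2,\tag{9}$$

$$|v^TQ_n(\theta)c-v_{ab}/\sigma^2|\le7\lambda\sum_j\nu_j|v_j|+C\tau\big(\sqrt s\,\lambda+\|\theta-\theta^*\|\big)\|v\| .\tag{10}$$

*Proof.* Let $Y$ be the average over $k\in\{a,b\}$ of one of

$$\varepsilon_kz_{kj},\qquad w_kz_{kj}z_{kl},\qquad w_ku_kz_{kj},\qquad H_kz_{kj}z_{kl}.$$

Then $\|Y\|_{L^2}\le\nu$, where $\nu\ge1$ can be taken to be $C$, $C$, $\nu_j$ and $C\tau$, respectively. The first constant depends only on $K_0$.

Replacing $Y$ by $Y'=Y\mathbf 1\{|Y|\le\nu/\lambda\}$ changes its mean by at most $\nu\lambda$. Bernstein's inequality gives

$$\mathbb P\Big(\Big|\frac1n\sum_iY'(x_i)-\mathbb EY'\Big|>6\nu\lambda\Big)\le2\exp\Big(-\frac{36n\nu^2\lambda^2}{2\nu^2+\frac23(2\nu/\lambda)(6\nu\lambda)}\Big)=2p^{-3.6}.$$

Work on the event in Assumption 4. There $|Y(x_i)|\le C\sqrt sK^6=o(1/\lambda)$, so no observation is truncated. By a union bound, with probability tending to one, all $O(p^2)$ sample means are within $7\nu\lambda$ of their expectations. This proves (8).

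An entrywise matrix error $\eta$ changes a quadratic form at an $m$-sparse $v$ by at most $m\eta\|v\|^2$. Since $m\lambda\to0$,

$$v^TQ_n(\theta^*)v=v^TQ^*v+o(1)\|v\|^2,\qquad\mathbb E_n[H_k(z_k^Tv)^2]\le2\tau\|v\|^2 .$$

For $\theta=\theta^*+\Delta\in\Theta$, every observation satisfies $|z_k^T\Delta|\le Km\lambda<1/3$. So $L_n$ is smooth near $\Theta$, and Lemma 10 gives $|A_k''(z_k^T\theta)-w_k|\le CD_k^3|z_k^T\Delta|$. Consequently,

$$|v^T\{Q_n(\theta)-Q_n(\theta^*)\}v|\le C\tau Km\lambda\|v\|^2=o(1)\|v\|^2,$$

$$|v^T\{Q_n(\theta)-Q_n(\theta^*)\}c|\le C\,\mathbb E_n\big[H_k|z_k^T\Delta|\,|z_k^Tv|\big]\le C\tau\|\Delta\|\|v\| .$$

The first line proves (9). The second, together with (5) and $|[\{Q_n(\theta^*)-Q^*\}c]_j|\le7\nu_j\lambda$, proves (10). ∎

### A.3 Proof of Theorem 7

Work on the events of Lemma 11 and Assumptions 4 and 5, with $C_1\ge14$. We apply Lemma 9 with $\kappa_0=\kappa/2$, $\phi_0=2\phi$ and $\mu=\lambda$. In each application, all supports have size at most $C\tau^2s$ and all radii are at most $C\tau\sqrt s\lambda$, with $C$ independent of $C_0$. For large $C_0$, these are at most $m$ and $\sqrt m\lambda$. The Hessian hypothesis therefore always follows from (9).

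*The first lasso.* Take $f=L_n$, $\beta^0=\theta^*$, $S=S(\theta^*)$ and $\delta=C_2\sqrt s\lambda$. The gradient hypothesis follows from (8). Hence $\|\widehat\theta\|_0\le Cs$ and $\|\widehat\theta-\theta^*\|\le C\sqrt s\lambda$.

*A refit.* Let $t\in\{s,\tau^2s\}$. Suppose $\theta'$ is supported in $T$, where $|T|\le Ct$ and $\|\theta'-\theta^*\|\le C\sqrt t\lambda$. For $v$ supported in $T$, (8) and (9) give

$$|v^T\nabla L_n(\theta')|\le\big(\sqrt{|T|}\,\|g\|_\infty+2\phi\|\theta'-\theta^*\|\big)\|v\|\le C\sqrt t\,\lambda\|v\| .$$

Apply the lemma on $\mathbb R^T$ with $S=T$, $\beta^0=\theta'$, $P=0$ and $\delta=C\sqrt t\lambda$. The refit on $T$ exists, is unique, and lies within $C\sqrt t\lambda$ of $\theta^*$. Taking $\theta'=\widehat\theta$, $T=S(\widehat\theta)$ and $t=s$ proves the claims about $\widetilde\theta$.

*The second lasso.* Let $f$ be the quadratic part of (3) on the space $\{\gamma_{ab}=0\}$. Take $\beta^0=e_{ab}-c$, $S=S(\beta^0)$ and $\omega_j=\lambda_2\widehat\Gamma_{jj}$. For $v_{ab}=0$, we have $v^T\nabla f(\beta^0)=-v^TQ_n(\widetilde\theta)c$. By (10) and Assumption 5, the hypotheses hold with $\delta=C\tau\sqrt s\lambda$. Hence $\|\widehat c\|_0\le C\tau^2s$ and $\|\widehat c-c\|\le C\tau\sqrt s\lambda$.

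*The last refit.* Use the refit bound with $\theta'=\widetilde\theta$, $T=\widetilde S$ and $t=\tau^2s$. ∎

### A.4 Proof of Theorem 8

Stay on the same event. Theorem 7 places $\widetilde\theta$ and $\check\theta$ in $\Theta$. It also shows that $\widehat c-c$ is $m$-sparse with norm at most $\sqrt m\lambda$. By (6), (9) and (10), for all $\theta\in\Theta$ and all $m$-sparse $v$,

$$|v^TQ_n(\theta)\widehat c-v_{ab}/\sigma^2|\le C\tau\sqrt m\,\lambda\|v\| .\tag{11}$$

*Expansion.* Let $\Delta=\check\theta-\theta^*$. Since $\widehat c$ is supported in $\widetilde S$,

$$0=\widehat c^{\,T}\nabla L_n(\check\theta)=c^Tg+(\widehat c-c)^Tg+\int_0^1\Delta^TQ_n(\theta^*+t\Delta)\widehat c\,dt=c^Tg+\frac{\Delta_{ab}}{\sigma^2}+O(\tau m\lambda^2),$$

by (8) and (11). Now $c^Tg=-n^{-1}\sum_i\psi(x_i)$, so (7) gives $\sqrt n\,\Delta_{ab}/\sigma=N_{ab}+o(1)$.

*Standard error.* Let $h$ be supported in $\widetilde S$ and solve $[Q_n(\widetilde\theta)h]_{\widetilde S}=[e_{ab}]_{\widetilde S}$. Then $h_{ab}=\widehat\sigma^2$ and $h^TQ_n(\widetilde\theta)\widehat c=\widehat c_{ab}=1$. Also $\|h\|\le2/\kappa$ by (9). Taking $v=h$ in (11) gives $\widehat\sigma^2/\sigma^2=1+o(1)$.

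*Limit law.* We have $\mathbb E\psi=0$ and $\bar{\mathbb E}[\varepsilon_k^2u_k^2]=\bar{\mathbb E}[w_ku_k^2]=\sigma^{-2}$. The parallelogram identity therefore gives

$$\operatorname{Var}N_{ab}=\sigma^2\mathbb E\psi^2=\rho^2\le1 .$$

Conditioning on $X_{\setminus k}$ in each term of $\psi$ and using (5),

$$\mathbb E[\psi X_aX_b]=\tfrac12\mathbb E[w_au_aX_b+w_bu_bX_a]=e_{ab}^TQ^*c=\sigma^{-2}+o(1).$$

Since $\mathbb EX_a^2X_b^2\le C$, the Cauchy–Schwarz inequality shows that $\mathbb E\psi^2$, and hence $\rho$, is bounded away from zero. Finally,

$$\mathbb E\psi^4\le C\|c\|_1^4\le Cs^2=o(n),\tag{12}$$

so Lyapunov's central limit theorem gives $N_{ab}/\rho\to_{\mathcal D}N(0,1)$. Together with the two preceding paragraphs, this proves the first assertion.

*Estimation of $\rho$.* At each observation, $|z_k^T(\widetilde\theta-\theta^*)|$ and $|z_k^T(\widehat c-c)|$ are at most $Km\lambda<1/3$. By Lemma 10,

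$$|\widehat\psi-\psi|\le CKm\lambda\sum_k(H_k+|\varepsilon_k|).$$

By (6) and Markov's inequality, the empirical $L^2$ norm of $\widehat\psi-\psi$ is $O_P(\tau Km\lambda)=o_P(1)$. By (12) and Chebyshev's inequality, $n^{-1}\sum_i\psi(x_i)^2=\mathbb E\psi^2+o_P(1)$. Hence $\widehat\rho/\rho\to1$ in probability. ∎

### A.5 Proof of Proposition 6

This proposition is not used in the proofs above. Put $\xi=z_k^Tv$. The bound $\|c\|\le C$ in Section A.2 uses only the present hypotheses. For (i), Hölder's inequality gives

$$\mathbb E[H_k\xi^2]\le\|D_k^3\|_{L^4}\,\|1+|u_k|\|_{L^4}\,\|\xi\|_{L^4}^2=O(1).$$

For (ii), the exponential moments of $X_j$ and $D_k$ give $\mathbb E\xi^4\le Cm^2$ and $\|H_k\|_{L^r}\le C\|c\|_1r^4$ for $r\ge2$. With $r=2\log(em)$, Hölder's inequality gives

$$\mathbb E[H_k\xi^2]\le\|H_k\|_{L^r}\,(\mathbb E\xi^2)^{1-2/r}\,(\mathbb E\xi^4)^{1/r}=O\big(\|c\|_1\log^4(em)\big).\qquad∎$$
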